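# The Price of Not Knowing the Cost of Blackouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the storage model of ParandehGheibi, Roozbehani, Ozdaglar and Dahleh, the optimal policy depends on how blackouts are penalized. We determine how well one policy can serve many penalties at once. The *price* of a class of stage costs is the smallest factor by which the blackouts of a single causal policy must be scaled down to match the optimum for every cost in the class. We find this price, with its leading constant, for bounded compound Poisson shocks, an initially full storage of capacity $S\to\infty$, and a discount rate $o(S^{-2})$. For convex costs and any fixed positive storage drift, it is a constant times $S/\log S$, and no policy improves on the myopic one by more than a constant factor. For the power costs $x^p$, $p\ge1$, it is asymptotic to $e^{-1}\log S$ at zero drift and is bounded at fixed positive drift. In between it peaks at a constant times $\sqrt{S/\log S}$. The lower bounds hold for all causal policies, and stationary policies attain them asymptotically.

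**Index Terms:** Storage, Reliability, Large Blackouts, Simultaneous Approximation, Lower Bounds

## I. Introduction

A storage operator who faces a deficit can cover it now or keep energy for a worse deficit later. ParandehGheibi, Roozbehani, Ozdaglar and Dahleh [1] studied this choice under compound Poisson shocks. They proved that the myopic policy, which covers as much as it can, is optimal for a linear blackout cost. For strictly convex costs they described the optimal policy by a one-dimensional kernel. In their simulations, the policy designed for a cubic cost meets a target for large blackouts with about half the storage that the myopic policy needs.

These results take the stage cost as given, yet the damage done by a large blackout is hard to estimate. Can one policy be nearly optimal for all convex costs, or at least for all power costs? If not, how much is lost, and how much better than the myopic policy can one do?

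We answer these questions for bounded shocks, a large and initially full storage, and slow discounting. Loss is measured in units of blackout size. For power costs it is the worst ratio between the $L^p$ norm of the blackouts and the smallest achievable $L^p$ norm. For convex costs and a fixed positive drift, the unavoidable loss is of order $S/\log S$, which the myopic policy already attains. For power costs the loss is not monotone in the drift. It is logarithmic at zero drift, rises to order $\sqrt{S/\log S}$, and then falls to a constant. The lower bounds for power costs use exponents that grow with $S$.

The obstruction is as follows. To compete under the linear cost, a policy must let the storage run almost empty nearly as often as the myopic policy does. The reserve that remains is then too small to spread a long burst of shocks into small blackouts.

The closest earlier results are positive. For a finite battery with i.i.d. energy arrivals, the fixed fraction policy of Shaviv and Özgür [2] is within a constant factor of the optimal throughput. Arafa, Baknina and Ulukus [3] extended this guarantee to general concave utilities. Our results show that it has no counterpart for shortfall costs. When the future is known, the taut string minimizes all convex costs of following a path within a band; Lifshits and Setterqvist [4] compare it with causal pursuit under a quadratic cost. Ata, Harrison and Shepp [5] solve a finite-buffer Brownian control problem for a given cost, and Kanoria et al. [6] give performance limits for storage networks under a given piecewise linear cost.

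The idea of approximating many objectives with one solution comes from scheduling and resource allocation [7], [8]; see [9] for a recent online result. We also borrow two classical tools, level crossing and the Lundberg exponent [10]. We know of no earlier lower bound on simultaneous approximation in this storage model.

Section II describes the model. Section III states the results, Section IV evaluates them in several regimes, and Section V concludes. The proofs are in the Appendix.

**Notation.** We write $x^+=\max\{x,0\}$ and $1/\infty=0$. The relation $f\sim g$ means $f/g\to1$, and $f\asymp g$ means that $f/g$ stays between two positive constants.

## II. The Model

### A. Shocks and Storage

The model is that of [1]. Deficit shocks arrive at the times $t_k$ of a Poisson process of rate $Q$. The storage has capacity $S$, starts full, and recharges at rate $r$ whenever it is not full. If a shock $W_k$ finds the storage at level $s$, the operator withdraws an amount in $[0,\min\{s,W_k\}]$. The uncovered part $X_k$ is the blackout. A *policy* is any causal withdrawal rule, possibly randomized and history dependent.

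Let $a=r/Q$ be the mean recharge between shocks. We call $\delta=a-\mathbf E W$ the *drift*.

**Assumption 1.** The shocks are i.i.d., positive, bounded, and independent of the arrival times. Their law and the rate $Q$ are fixed. We put $B=\operatorname{ess\,sup}W$ and $v=\mathbf E[W^2]/2$.

**Assumption 2.** The drift may depend on $S$, but $0\le\delta\le\bar\delta$ for a fixed $\bar\delta>0$.

The condition $\delta\ge0$ is Assumption 4 of [1].

### B. Reliability Metric

For a stage cost $g$ and a discount rate $\theta>0$, let
$$\mathcal C_\mu[g]=\mathbf E\sum_{k\ge1}e^{-\theta t_k}g(X_k),\qquad \mathcal C^*[g]=\inf_\mu\mathcal C_\mu[g].$$

**Assumption 3.** $S\to\infty$ and $\theta S^2\to0$.

### C. Problem Formulation

**Definition 1.** The *price* of a class $\mathcal G$ of stage costs is the infimum of all $R\ge1$ for which some policy $\mu$ satisfies
$$\mathcal C_\mu[g(\cdot/R)]\le\mathcal C^*[g]\qquad\text{for all }g\in\mathcal G. \tag{1}$$
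We write $R_{\rm cvx}$ for the price of all continuous, convex, nondecreasing $g$ on $[0,B]$ with $g(0)=0$. We write $R_{\rm pow}$ for the price of $\{x^p:p\ge1\}$.

Inequality (1) passes to uniform limits of $g$. Hence $R_{\rm cvx}$ is unchanged if only the smooth, strictly convex costs of [1] are allowed.

## III. Main Results

Define
$$F(\lambda,x)=\int_0^Be^{\lambda t}\,\mathbf P(W>x+t)\,dt .$$
For $0\le x<B$, let $\gamma(x)\ge0$ solve $F(\gamma(x),x)=a$. For $x\ge B$, put $\gamma(x)=\infty$. Thus $\gamma(x)$ is the Lundberg exponent of a storage that curtails up to $x$ of every shock. Let
$$\gamma_0=\gamma(0),\qquad \kappa=\gamma'(0+),\qquad n=\gamma_0S,\qquad \ell(\rho)=\min\Big\{S,\frac{\log\rho}{\gamma_0}\Big\}.$$
When $\gamma_0=0$, formulas are read as limits, so that $\ell(\rho)=S$ for $\rho>1$.

### A. Convex Stage Costs

**Theorem 1.** *Let Assumptions 1–3 hold, and put $H=\kappa\int_{1/S}^Bdx/\gamma(x)$. Then*
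$$R_{\rm cvx}\sim H\max\Big\{1,\ \frac{n}{\log(e+nH)}\Big\}. \tag{2}$$
*In particular, for fixed $\delta>0$,*
$$R_{\rm cvx}\sim\kappa\gamma_0\Big(\int_0^B\frac{dx}{\gamma(x)}\Big)\frac{S}{\log S},$$
*while the myopic policy satisfies (1) for all convex costs with $R=(1+o(1))\,\kappa BS/\log S$.*

*Proof.* See the Appendix.

### B. Power Stage Costs

Let $\psi(\tau)=(1+\tau)^{1+\tau}/\tau^\tau$, with $\psi(0)=1$. Put $\omega(u)=v\gamma_0\psi(u/n)$, which equals $evu/S$ when $n=0$. Define
$$I(\rho)=\int_1^\infty\frac{du}{\gamma(\rho\,\omega(u))}.$$

**Theorem 2.** *Let Assumptions 1–3 hold, and let $\delta\to0$. For large $S$ the equation*
$$I(\rho)=\ell(\rho) \tag{3}$$
*has a unique solution $\rho_*>1$, and $R_{\rm pow}\sim\rho_*$.*

*Proof.* See the Appendix.

The left side of (3) is the reserve needed to stay within a factor $\rho$ of the optimum for large $p$. The right side is the reserve that the linear cost allows the operator to hold back.

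**Theorem 3.** *Let Assumptions 1 and 3 hold. Write $\gamma^\circ$ for the function $\gamma$ at $\delta=0$, and put*
$$J(y)=\int_0^\infty\frac{d\tau}{\gamma^\circ(y\psi(\tau))},\qquad K=\frac{\sqrt2}{v}\sup_{0<y<B}y\sqrt{J(y)} .$$
*Then $0<K<\infty$ and*
$$\sup_{0\le\delta\le\bar\delta}R_{\rm pow}\sim K\sqrt{\frac{S}{\log S}} .$$
*If $\delta\in(0,\bar\delta]$ stays bounded away from zero, then $R_{\rm pow}=O(1)$.*

*Proof.* See the Appendix.

The upper bounds use stationary policies that withdraw $[w-\phi(s-w)]^+$ for a kernel $\phi$. This is the form found in Theorem 5 of [1]. Memory and randomization therefore do not help to leading order.

## IV. Examples and Discussion

The following table evaluates the theorems under Assumptions 1–3. The entries are derived at the end of the Appendix.

| Drift | $R_{\rm pow}$ | $R_{\rm cvx}$ |
|---|---|---|
| $\delta=0$ | $\sim e^{-1}\log S$ | $\sim\log S$ |
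| $\delta=S^{\alpha-1}$, $0<\alpha<\frac12$ | $\sim\frac{1-2\alpha}{e\alpha v}S^\alpha$ | $\sim\frac{1-\alpha}{\alpha v}S^\alpha$ |
| $\delta=S^{\alpha-1}$, $\frac12<\alpha<1$ | $\sim BS^{1-\alpha}$ | $\sim\frac{1-\alpha}{\alpha v}S^\alpha$ |
| fixed $\delta>0$ | $O(1)$ | $\asymp S/\log S$ |

For fixed $\delta>0$, Theorem 1 limits what any policy can gain over the myopic one when all convex costs must be served. Asymptotically, the gain is at most the factor
$$B\Big/\Big(\gamma_0\int_0^B\frac{dx}{\gamma(x)}\Big).$$
For unit shocks,
$$\int_0^1\frac{dx}{\gamma(x)}=\frac{1-a}{2\gamma_0}+\frac{a^2}{2}\log\Big(1+\frac1{a\gamma_0}\Big).$$
With $r=1$ and $Q=0.8$, values also used in [1], we get $\gamma_0\approx0.431$, and the factor is about $4.4$.

The sign of the drift matters. If $\delta<0$ is fixed, identity (6) below shows that every policy has discounted mean blackout at least $|\delta|/2$ for large $S$. By Jensen's inequality, every policy then satisfies (1) for all convex costs with $R=2B/|\delta|$. The price can thus diverge only when the system is adequately supplied or nearly so.

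## V. Conclusions

For bounded shocks and slow discounting, we found the leading-order price of operating a large, initially full storage without knowing the cost of blackouts. At any fixed positive drift, the price for convex costs is almost linear in the capacity, so the stage cost in [1] cannot be dispensed with. Restricting to power costs lowers the worst price to order $\sqrt{S/\log S}$. We have not treated unbounded shocks, fixed discount rates, or a bounded range of exponents.

## Appendix

The constants $c,C>0$ depend only on the law of $W$ and on $\bar\delta$. A subscript indicates further dependence. All claims are for sufficiently large $S$, and we pass to subsequences when convenient. The parameters $\epsilon,\eta$ are small and fixed.

**Lemma 1.** *Uniformly in $\delta\in[0,\bar\delta]$, the following hold.*

1. *The function $\gamma$ is continuous and increasing on $[0,B)$, and $\gamma(x)\ge\gamma_0+cx$. For $b<B$ and $x\le b$, also $\gamma(x)\le\gamma_0+C_bx$.*
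2. *We have $\gamma(x)=\gamma_0+(\kappa+o(1))x$ as $x\to0$, with $\kappa\asymp1$ and $c\gamma_0\le\delta\le C\gamma_0$. As $\delta\to0$, we have $\kappa\to1/v$ and $\delta=(v+o(1))\gamma_0$.*
3. *If $s\ge1$ and $x\ge v\gamma_0$, then $\gamma(sx)\ge s^c\gamma(x)$.*

*Proof.* We have $F(\lambda,x)=\mathbf E\int_0^{(W-x)^+}e^{\lambda t}dt$. Hence $\gamma$ is locally Lipschitz on $[0,B)$. Away from the atoms of $W$, with $\lambda=\gamma(x)$,
$$\gamma'(x)=\frac{\mathbf E[e^{\lambda(W-x)};\,W>x]}{\mathbf E\int_0^{(W-x)^+}te^{\lambda t}dt}\ \ge\ \max\Big\{\frac2{B^2},\frac{\lambda}{B}\Big\}.$$
On $[0,b]$ the exponent $\lambda$ is bounded, and so is this quotient. As $x\to0$ the quotient converges uniformly in $\delta$, and at $\delta=0$ its limit is $1/v$. Moreover $\delta=F(\gamma_0,0)-F(0,0)$, which is at least $v\gamma_0$ and equals $v\gamma_0+O(\gamma_0^2)$. This proves parts 1 and 2.

For part 3 it suffices to show $x\gamma'(x)\ge c\gamma(x)$. If $v\gamma_0\le x\le B/2$, use $\gamma'\ge2/B^2$ and $\gamma(x)\le Cx$. If $x\ge B/2$, use $\gamma'\ge\gamma/B$. ∎

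### Balance equations

Fix a policy and put $\vartheta=\theta/Q$. Let $D_k$ be the *depth* just before shock $k$, that is, $S$ minus the storage level. Define a random triple $(D,W,X)$ by
$$\mathbf E\,h(D,W,X)=\vartheta\,\mathbf E\sum_{k\ge1}e^{-\theta t_k}h(D_k,W_k,X_k).$$
This is a probability law. Under it $W$ has the shock distribution and is independent of $D$, and $\vartheta\,\mathcal C_\mu[g]=\mathbf Eg(X)$. The depth after the shock is $Y=D+W-X\in[D,S]$. Put
$$T(z)=\mathbf P(D>z),\qquad L(x)=\mathbf E(X-x)^+,\qquad L^*(x)=\inf_\mu L(x).$$
Note that $T=1$ on $(-\infty,0)$ and $T(S)=0$.

Since $D_1=0$ and $D_{k+1}=(Y_k-r(t_{k+1}-t_k))^+$, integrating over the exponential gap shows that $D$ has on $(0,\infty)$ the density
$$f(y)=a^{-1}\mathbf E\big[e^{-(1+\vartheta)(Y-y)/a};\,Y>y\big].$$
Integrating once, and then again, gives for $y,z\ge0$
$$\mathbf P(Y>y)=(1+\vartheta)T(y)+af(y), \tag{4}$$
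$$\mathbf E(Y-z)^+=(1+\vartheta)\mathbf E(D-z)^++aT(z). \tag{5}$$
At $z=0$ this reads
$$a\,\mathbf P(D=0)=\delta+\mathbf EX+\vartheta\,\mathbf ED. \tag{6}$$
Let $V$ be smooth and convex with $V(0)=V'(0)=0$. Integrating (5) against $V''$ gives
$$\mathbf EV(Y)\ge\mathbf E[V(D)+aV'(D)]. \tag{7}$$

For every $x\ge0$ we have $Y\ge D+(W-x)^+-(X-x)^+$. Insert this in (5) and use $\mathbf E(D-z)^+\le S\,T(z)$. With $a_+=a+\vartheta S$, we obtain
$$a_+T(z)\ge\int_0^BT(z-t)\,\mathbf P(W>x+t)\,dt-L(x),\qquad z,x\ge0. \tag{8}$$
Let $\gamma_+(x)>0$ solve $F(\lambda,x)=a_+$. By Assumption 3, $\gamma_+(x)=\gamma(x)+o(1/S)$ uniformly for $x\le B/2$.

**Lemma 2.** *Let $0\le z_0\le S$. Let $T_*$ be continuous on $[z_0-B,S]$, with $T_*\le T$ on $[z_0-B,z_0)$. Suppose that for each $z\in[z_0,S]$ there is an $x\ge0$ with*
$$a_+T_*(z)\le\int_0^BT_*(z-t)\,\mathbf P(W>x+t)\,dt-L(x). \tag{9}$$
*Then $T_*\le T$ on $[z_0,S]$. In particular $T_*(S)\le0$.*

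*Proof.* By (8) and (9), the function $h=(T_*-T)^+$ satisfies $a_+h(z)\le\int_{z_0}^zh$. Gronwall's inequality gives $h=0$. ∎

**Lemma 3.** *Uniformly for $0\le b\le B/2$,*
$$L^*(b)\asymp(\gamma(b)+1/S)\,e^{-\gamma(b)S}.$$
*For $b=0$ the myopic policy achieves the upper bound. If $\delta>0$, every policy satisfies*
$$T(z)\ge ce^{-\gamma_0z}-\mathbf EX/\delta,\qquad 0\le z\le S. \tag{10}$$

*Proof.* Write $W_b=(W-b)^+$.

For the lower bound, put $\lambda=\gamma_+(b)$ and $k=L(b)/(a_+-\mathbf EW_b)$. The denominator equals $F(\lambda,b)-F(0,b)$, so it is at least $c\lambda$. The function
$$T_*(z)=(1+k)e^{-\lambda(z+B)}-k$$
is at most $1$ on $[-B,0)$ and satisfies (9) with equality for $x=b$. By Lemma 2, $T\ge T_*$. For $b=0$ this gives (10). At $z=S$ it gives
$$L(b)\ge\frac{c\lambda}{e^{\lambda(S+B)}-1}\ge c(\lambda+1/S)e^{-\lambda S}.$$

For the upper bound, use the policy $Y=\min\{D+W_b,S\}$, for which $(X-b)^+=D+W_b-Y$. Put $\lambda=\gamma(b)$, and define $V$ by $V''(y)=e^{\lambda y}$ and $V(0)=V'(0)=0$. Then
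$$V(d+w)=V(d)+wV'(d)+(1+\lambda V'(d))V(w),\qquad a=\mathbf EW_b+\lambda\mathbf EV(W_b).$$
Hence $\mathbf EV(d+W_b)=V(d)+aV'(d)+\mathbf EV(W_b)$ for all $d\ge0$. By convexity and (7),
$$V'(S)L(b)\le\mathbf E[V(D+W_b)-V(Y)]\le\mathbf EV(W_b)\le C.$$
Finally, $1/V'(S)\le(\lambda+1/S)e^{-\lambda S}$. ∎

Call $\xi:[0,\infty)\to(0,\infty)$ a *profile* if it is continuous, strictly increasing and unbounded. The next two lemmas give the reserve that is sufficient, and the reserve that is necessary, for blackouts above $\xi(u)$ to become rarer at the rate $e^{-u}$.

**Lemma 4.** *Let $\xi$ be a profile, let $y_0\ge B$, and suppose that*
$$y_0+\int_0^\infty\frac{du}{\gamma(\xi(u))}\le S.$$
*Then there is a stationary policy of kernel form such that, for every continuous nondecreasing $g$ with $g(0)=0$,*
$$\mathbf Eg(X)\le A\int_0^\infty g(\min\{\xi(u),B\})\,e^{-u}du,$$
*where*
$$A=C\Big(\gamma_0+\frac1{y_0}\Big)\Big(1+\frac1{\gamma(\xi(0))}\Big)e^{-\gamma_0y_0}.$$

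*Proof.* Let $U$ be the first $u$ with $\xi(u)\ge B$. For $u\le U$ put $y(u)=y_0+\int_0^udt/\gamma(\xi(t))$, and let $y_1=y(U)\le S$. Define a nondecreasing function on $[0,y_1)$ by $x(y)=0$ for $y<y_0$ and $x(y(u))=\xi(u)$ for $u<U$. Use the policy
$$Y=\max\{D,h(D+W)\},\qquad h(z)=\sup\{y\in[0,y_1):y+x(y)\le z\}.$$
It is feasible, has kernel form, and keeps the depth in $[0,y_1]$. For $y<y_1$ it has two properties:

- If $D\le y<Y$, then $D+W>y+x(y)$.
- If $X>x(y)$, then $Y\ge y$.

For the second, suppose $Y<y$. Every $y'\in(Y,y]$ has $D+W<y'+x(y')$, and letting $y'\downarrow Y$ gives $X\le x(y)$.

In particular, $X>0$ implies $Y\ge y_0$. By (7) with $V(y)=y^2$,
$$2y_0\,\mathbf EX\le\mathbf E[(D+W)^2-Y^2]\le2v.$$
So (6) gives $\pi_0:=\mathbf P(D=0)\le C(\gamma_0+1/y_0)$.

By (4) and the first property,
$$af(y)\le\mathbf P(D\le y<Y)\le\pi_0\mathbb I_{\{y<B\}}+\int_0^{\min\{y,B\}}f(y-t)\,\mathbf P(W>x(y)+t)\,dt. \tag{11}$$
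Gronwall's inequality gives $f\le C\pi_0$ on $[0,B)$.

Put $\Gamma(y)=\int_0^y\gamma(x(t))\,dt$. Since $\Gamma(y)-\Gamma(y-t)\le t\gamma(x(y))$, the definition of $\gamma$ gives
$$\int_0^Be^{-\Gamma(y-t)}\,\mathbf P(W>x(y)+t)\,dt\le ae^{-\Gamma(y)},\qquad B\le y<y_1.$$
Comparing with (11) as in Lemma 2 yields $f\le C\pi_0e^{-\Gamma}$ on $[0,y_1)$. Also $f=0$ on $[y_1,\infty)$. Hence $T(y)\le C\pi_0e^{-\Gamma(y)}/\gamma(\xi(0))$ for $y_0\le y<y_1$.

Now $\Gamma(y(u))=\gamma_0y_0+u$. Letting $y\uparrow y(u)$ in (4) gives $\mathbf P(Y\ge y(u))\le Ae^{-u}$ for $u=0$ and for $0<u<U$. By the second property, $\mathbf P(X>0)\le A$, and $\mathbf P(X>\xi(u))\le Ae^{-u}$ for $u<U$. Integrating these tail bounds against $dg$ proves the claim. ∎

**Lemma 5.** *For each $\epsilon\in(0,1]$ there is $c_\epsilon>0$ with the following property. Let $\xi\ge1/S$ be a profile, let $q>0$, and let $0\le z_0\le S$. Suppose that a policy satisfies $T\ge q$ on $(-\infty,z_0)$ and*
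$$L(\xi(u))\le c_\epsilon\,q\,\xi(u)e^{-u}\qquad\text{whenever }\xi(u)<B.$$
*Then*
$$\int_0^\infty\frac{du}{\gamma((1+\epsilon)^2\xi(u))}\le S-z_0+B.$$

*Proof.* Let $U$ be the first $u$ with $(1+\epsilon)^2\xi(u)\ge B$. We may assume $U>0$. On $[0,U]$ the function $\lambda(u)=\gamma((1+\epsilon)\xi(u))$ is increasing and at most $C_\epsilon$.

If the claim fails, then $\int_0^Udu/\lambda(u)>S-z_0+B$. The solution of $u'=\lambda(u)$ with $u(z_0-B)=0$ then stays below $U$ on $[z_0-B,S]$. Put $T_*(z)=qe^{-u(z)}$.

Given $z\in[z_0,S]$, let $u_-=u(z-B)$, $x=\xi(u_-)$ and $\lambda=\lambda(u_-)$. Then $T_*(z-t)\ge T_*(z)e^{\lambda t}$ for $0\le t\le B$. Moreover,
$$F(\lambda,x)-a=F(\lambda,x)-F(\lambda,(1+\epsilon)x)\ge\epsilon x\,\mathbf P\Big(W>\frac B{1+\epsilon}\Big).$$
Since $a_+-a=o(1/S)$ and $x\ge1/S$, we get $F(\lambda,x)-a_+\ge c'_\epsilon x$ with $c_\epsilon'>0$. Therefore
$$\int_0^BT_*(z-t)\,\mathbf P(W>x+t)\,dt-a_+T_*(z)\ge c'_\epsilon xT_*(z)\ge c'_\epsilon e^{-C_\epsilon B}q\,xe^{-u_-}.$$
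With $c_\epsilon=c'_\epsilon e^{-C_\epsilon B}$, the right side is at least $L(x)$, so (9) holds. But $T_*(S)>0$, which contradicts Lemma 2. ∎

The next lemma shows that a policy that competes under the linear cost holds back little reserve.

**Lemma 6.** *Let $R\to\infty$, and suppose that a policy satisfies $\mathbf EX\le RL^*(0)$. Then there is $z_0\in[0,S]$ such that $T\ge\min\{1,Re^{-n}\}$ on $(-\infty,z_0)$ and $S-z_0+B\le(1+o(1))\ell(R)$.*

*Proof.* Let $C_1$ be a large constant. If $n\le\log R+C_1$, take $z_0=0$.

Otherwise $n\ge1$, and Lemma 3 gives $\mathbf EX/\delta\le CRe^{-n}$. Take $z_0=S-(\log R+C_1)/\gamma_0$. By (10),
$$T(z_0)\ge(ce^{C_1}-C)Re^{-n}\ge Re^{-n}.$$

In both cases the bound on $S-z_0+B$ follows from $\log R\to\infty$ and $\ell(R)\to\infty$. ∎

### Proof of Theorem 1

Every admissible convex $g$ has the form $\int(x-b)^+\nu(db)$ for a nonnegative measure $\nu$ on $[0,B)$. The infimum of a mixture is at least the mixture of the infima. Hence (1) holds for all convex costs if and only if
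$$L(Rb)\le RL^*(b)\qquad\text{for all }b\in[0,B). \tag{12}$$

Let $\rho$ denote the right side of (2). Lemma 1 gives $H\asymp\log(e+S/(n+1))$. So either $H\to\infty$, or $H\asymp1$ and $n\asymp S$. It follows that
$$\rho\to\infty,\qquad \rho\le H(n+1)\le CS,\qquad \rho\,\ell(\rho)\sim HS. \tag{13}$$
To check the last relation, note that $\ell(\rho)=S\min\{1,(\log\rho)/n\}$. If $n\le\log(e+nH)$, then $\rho=H\to\infty$ and $n\le(1+o(1))\log H$. Otherwise $\rho=nH/\log(e+nH)$ and $\log\rho\sim\log(e+nH)<n$.

*Upper bound.* Put
$$k=\frac{\rho}{(1-\epsilon)^2\kappa S},\qquad \xi(u)=k(u+1),\qquad y_0=S-(1-\epsilon)\ell(\rho)\ge\epsilon S.$$
By (13), $1/S\le k\le C_\epsilon$ and
$$\int_0^\infty\frac{du}{\gamma(\xi(u))}\le\frac H{\kappa k}\le(1-\epsilon)\ell(\rho).$$
So Lemma 4 applies. Since $e^{-\gamma_0y_0}\le\rho^{1-\epsilon}e^{-n}$ and $\gamma(k)\ge ck$, it gives
$$L(x)\le Ak\,e^{1-x/k}\le C_\epsilon\rho^{1-\epsilon}(\gamma_0+1/S)\,e^{-n-x/k}.$$

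Take $R=(1+\epsilon)\kappa Sk=(1+O(\epsilon))\rho$. Condition (12) is trivial for $b\ge B/R$. For $b<B/R$, Lemma 1 gives $\gamma(b)S\le n+Rb/k$. By Lemma 3,
$$RL^*(b)\ge c\rho\,(\gamma_0+1/S)\,e^{-n-Rb/k}\ge L(Rb).$$

*Lower bound.* Suppose that a policy satisfies (12) with $R=(1-\eta)\rho$. Now put $k=R/((1-\epsilon)\kappa S)$, so that $k\ge1/S$. For $x<B$, Lemma 1 gives
$$n+x/k\le\gamma(x/R)\,S\le n+CxS/R.$$
By (12) and Lemma 3,
$$L(x)\le C\,(k(n+1)+x)\,e^{-n-x/k}.$$

Take $\xi(u)=\epsilon\gamma_0+k(u+u_0)$ with a constant $u_0\ge1$, and put $q=\min\{1,Re^{-n}\}$. For $x=\xi(u)$ we have both $x\ge k$ and $x\ge\epsilon(n+1)/S$. Hence
$$\Big(\frac{k(n+1)}x+1\Big)e^{-n}\le\min\{(n+2)e^{-n},\,C_\epsilon Re^{-n}\}\le C_\epsilon q.$$
It follows that $L(\xi(u))\le C_\epsilon e^{-u_0}q\,\xi(u)e^{-u}$ whenever $\xi(u)<B$. Choose $u_0=u_0(\epsilon)$ so large that Lemma 5 applies, with $z_0$ from Lemma 6. With $x_1=(1+\epsilon)^2\xi(0)$, we obtain
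$$\frac{1-\epsilon}{(1+\epsilon)^2}\cdot\frac SR\cdot\kappa\int_{x_1}^\infty\frac{dx}{\gamma(x)}\le(1+o(1))\ell(\rho). \tag{14}$$

The part of $H$ that is missing from this integral is
$$\kappa\int_{1/S}^{x_1}\frac{dx}{\gamma(x)}\le C\log\Big(1+4\epsilon+\frac{C_\epsilon\rho}{n+1}\Big)\le(C\epsilon+o(1))H.$$
In the last step we used $\rho/(n+1)\le H$ when $H\to\infty$, and $\rho/(n+1)\to0$ when $H\asymp1$. Now (13) and (14) give $R\ge(1-C\epsilon)\rho$. This is a contradiction for small $\epsilon$, and (2) follows.

*Fixed drift.* For fixed $\delta>0$, $H$ converges to $\kappa\int_0^Bdx/\gamma(x)$ and $\log(e+nH)\sim\log S$. This gives the stated formula.

By Lemma 3, the myopic policy has $L(Rb)\le\mathbf EX\le Ce^{-n}$. Take $R=(1+2\epsilon)\kappa BS/\log S$. For $b<B/R$, Lemmas 1 and 3 give
$$RL^*(b)\ge c\gamma_0R\,S^{-(1+\epsilon)/(1+2\epsilon)}e^{-n},$$
which exceeds $Ce^{-n}$ for large $S$. So (12) holds. ∎

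### The optimum for a known exponent

Let $N_p=\inf_\mu\|X\|_p$. For power costs, (1) says that $\|X\|_p\le RN_p$ for all $p\ge1$. Define
$$m_p=\frac{v\gamma_0}{e^{n/p}-1},\qquad\text{so that}\qquad\frac v{m_p}=\int_0^{S/p}e^{\gamma_0s}ds .$$

**Lemma 7.** *Fix $\epsilon>0$.*

1. *For all $p\ge1$, we have $1/N_p\le(1+\epsilon+C_\epsilon\gamma_0)/m_p+C_\epsilon$.*
2. *Let $\delta\to0$. There is $c_\epsilon>0$ such that $N_p\le(1+\epsilon)m_p$ whenever $p\ge\log^2S$ and $m_p\le c_\epsilon$.*

*Proof.* Part 1. Fix a policy, and put $m=\|X\|_p>0$ and $\lambda=\gamma_+(0)$. For a small constant $x_0>0$, let $\beta=me^{\lambda B}/(v-Bx_0)$ and
$$\varphi(z)=(1+\beta/\lambda)\,e^{-\lambda(z+B)/p}-\beta/\lambda.$$
This function is decreasing, and $\varphi(-B)=1$. We claim that $\varphi(S)<m/x_0$.

Suppose not. Given $z\in[0,S]$, write $\varphi=\varphi(z)$ and choose $x=(1-1/p)m/\varphi\le x_0$. The tangent to $X\mapsto X^p$ at $m/\varphi$ gives $L(x)\le m\varphi^{p-1}/p$. Hence
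$$L(x)+x\varphi^p\le m\varphi^{p-1}.$$
For $0\le t\le B$ we have $\varphi(z-t)\ge e^{\lambda t/p}\varphi+\beta t/p$, and therefore
$$\varphi(z-t)^p\ge e^{\lambda t}\varphi^p+\beta t\varphi^{p-1}.$$
Also $F(\lambda,x)\ge a_+-xe^{\lambda B}$ and $\int_0^Bt\,\mathbf P(W>x+t)\,dt\ge v-Bx_0$. Combining these bounds,
$$\int_0^B\varphi(z-t)^p\,\mathbf P(W>x+t)\,dt\ge a_+\varphi^p+e^{\lambda B}(m\varphi^{p-1}-x\varphi^p)\ge a_+\varphi^p+L(x).$$
So $T_*=\varphi^p$ satisfies (9) and is positive at $S$. This contradicts Lemma 2 and proves the claim.

Put $\Phi=(e^{\lambda(S+B)/p}-1)/\lambda$. The claim rearranges to
$$\frac1m\le\Big(\frac{e^{\lambda B}}{v-Bx_0}+\frac\lambda{x_0}\Big)\Phi+\frac1{x_0}.$$
Since $\lambda=\gamma_0+o(1/S)$, we have $\Phi\le(1+o(1))e^{\gamma_0B}v/m_p$ uniformly in $p$. Choosing $x_0$ small in terms of $\epsilon$ proves part 1.

Part 2. Put $m=(1+\epsilon/2)m_p$ and $v'=(1+\epsilon/4)v$. We apply Lemma 4 with $\xi(u)=me^{u/p}$ and $y_0=B$. By Lemma 1, $\gamma(x)\ge\gamma_0+x/v'$ for $x$ below a constant that depends on $\epsilon$. Hence
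$$B+\int_0^\infty\frac{du}{\gamma(\xi(u))}\le p(\sigma+C_\epsilon),\qquad\text{where}\quad\sigma=\int_m^\infty\frac{dx}{x(\gamma_0+x/v')}.$$
A direct computation gives $\int_0^\sigma e^{\gamma_0s}ds=v'/m$. So, when $\gamma_0$ and $m_p$ are small,
$$\int_0^{\sigma+C_\epsilon}e^{\gamma_0s}ds\le e^{\gamma_0C_\epsilon}(v'/m+C_\epsilon)\le v/m_p .$$
Thus $\sigma+C_\epsilon\le S/p$, and Lemma 4 applies. It gives $\mathbf EX^p\le A(U+1)m^p$ with $U=p\log(B/m)$.

Finally,
$$m_pe^{n/p}=m_p+v\gamma_0\ge vp/S.$$
This implies $p\le CS$. It also implies $\gamma(m)\ge c/S$, so that $A\le CS$, and $U\le n+p\log(BS/v)\le CS\log S$. Since $p\ge\log^2S$, we conclude that $(A(U+1))^{1/p}\le1+o(1)$. ∎

### Proof of Theorem 2

Minimizing over $p$ shows that, for $u>0$,
$$\omega(u)=\min_{p>0}\,m_p\,e^{(n+u)/p}. \tag{15}$$
The minimum is attained at $p(u)=n/\log(1+n/u)\ge u$. In particular $\log\omega$ is concave. Also
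$$\omega(u)=\frac vS\,(n+u)\Big(1+\frac nu\Big)^{u/n},$$
which lies between $v(n+u)/S$ and $ev(n+u)/S$. For $\rho,s\ge1$, Lemma 1 therefore gives
$$I(s\rho)\le s^{-c}I(\rho),\qquad I(\rho)\le C\,\frac S\rho\log S. \tag{16}$$
If moreover $\rho(n+1)/S\to0$, then
$$I(\rho)\sim\frac S{e\rho}\log\frac S{\rho(n+1)}. \tag{17}$$
Indeed, fix a large $M$. On the range $M(n+1)\le u\le S/(M\rho)$, we have $\gamma(\rho\omega(u))=(1+o_M(1))\,e\rho u/S$, where $o_M(1)$ vanishes as $S\to\infty$ and then $M\to\infty$. The remaining $u$ contribute at most $C_MS/\rho$.

The function $I$ is continuous, strictly decreasing while positive, and zero for $\rho\ge B/\omega(1)$. The function $\ell$ is continuous and nondecreasing on $(1,\infty)$, with values in $(0,S]$. Since $(n+1)/S\to0$, (17) gives $I(\rho)>S$ for each fixed $\rho$. So $\rho_*$ exists, is unique, and tends to infinity. Using $\ell(\rho_*)\ge S/(n+1)$ and (16), we also get
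$$\rho_*\le\frac{CS}{n+1},\qquad \rho_*\le C(n+1)\log S. \tag{18}$$

*Upper bound.* Let $R=(1+\eta)\rho_*$. Choose $\epsilon\le\eta$ with $(1+\eta)^{-c}\le(1-\epsilon)^2$, where $c$ is the constant in (16). Put
$$\xi(u)=R\,\omega((1-\epsilon)u+1),\qquad y_0=S-(1-\epsilon)\ell(\rho_*).$$
Then
$$\int_0^\infty\frac{du}{\gamma(\xi(u))}=\frac{I(R)}{1-\epsilon}\le(1-\epsilon)\ell(\rho_*),$$
so Lemma 4 applies. Since $\gamma(\xi(0))\ge cR(n+1)/S$, (18) gives
$$A\le C_\epsilon\Big(\frac{n+1}S+\frac1R\Big)R^{1-\epsilon}e^{-n}\le C_\epsilon R^{-\epsilon}e^{-n}.$$
By (15), $\xi(u)^p\le(Rm_p)^pe^{n+1+(1-\epsilon)u}$. Hence, for all $p\ge1$,
$$\mathbf EX^p\le\epsilon^{-1}Ae^{n+1}(Rm_p)^p\le(Rm_p)^p.$$
So $\|X\|_p\le\min\{B,Rm_p\}$. Part 1 of Lemma 7 now gives
$$\sup_{p\ge1}\frac{\|X\|_p}{N_p}\le(1+\epsilon+o(1))R+C_\epsilon B=(1+O(\eta))\rho_*.$$

*Lower bound.* Suppose that a policy has $\|X\|_p\le RN_p$ for all $p\ge1$, where $R=\rho_*/(1+\epsilon)^5$. Put
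$$u_0=\log^2S,\qquad \xi(u)=(1+\epsilon)R\,\omega(u+u_0).$$
Suppose $\xi(u)<B$, and let $p=p(u+u_0)$. Then $p\ge\log^2S$ and $m_p\le\omega(u+u_0)\le B/R$, so part 2 of Lemma 7 applies. Together with (15) it gives
$$\|X\|_p\le(1+\epsilon)Rm_p=\xi(u)\,e^{-(n+u+u_0)/p}.$$
Consequently,
$$L(\xi(u))\le\xi(u)^{1-p}\,\mathbf EX^p\le\xi(u)\,e^{-n-u_0}e^{-u}.$$

The case $p=1$ of our supposition is the hypothesis of Lemma 6. We may therefore apply Lemma 5 with $q=e^{-n}$. With $R'=(1+\epsilon)^3R$, it gives
$$\int_{u_0}^\infty\frac{du}{\gamma(R'\omega(u))}\le(1+o(1))\ell(\rho_*)=(1+o(1))I(\rho_*). \tag{19}$$

We show that the left side is at least $(1-o(1))I((1+\epsilon)R')$.

- If $n\ge u_0^2$, concavity of $\log\omega$ gives $\omega(u+u_0)/\omega(u)\le\psi(u_0/n)\le1+\epsilon$ for all $u\ge0$. The claim follows by shifting the variable.
- If $n<u_0^2$, then (18) gives $R'\le C\log^5S$. By (17), $I(R')\ge c(S/R')\log S$. The range $1\le u\le u_0$ contributes at most $C(S/R')\log u_0$, which is negligible.

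Thus (19) gives $I(\rho_*/(1+\epsilon))\le(1+o(1))I(\rho_*)$. This contradicts (16). ∎

### Proof of Theorem 3

The bounds $\gamma^\circ(x)\ge cx$ and $\psi(\tau)\ge1+\tau$ give $J(y)\le Cy^{-1}\log(B/y)$ for $0<y<B$. Also $J(y)>0$ for such $y$, and $J(y)=0$ for $y\ge B$. Hence $0<K<\infty$.

Suppose that $\delta$ is bounded away from zero. By Lemma 3, the myopic policy has $\mathbf EX^p\le CB^{p-1}e^{-n}$, so $\|X\|_p\le Ce^{-n/p}$. Part 1 of Lemma 7 gives $1/N_p\le Ce^{n/p}/\gamma_0$. Hence $R_{\rm pow}\le C/\gamma_0=O(1)$.

It remains to maximize $\rho_*$ over sequences with $\delta\to0$. For $\gamma_0>0$ and $y=\rho v\gamma_0$, substituting $u=n\tau$ gives
$$I(\rho)=n\int_{1/n}^\infty\frac{d\tau}{\gamma(y\psi(\tau))}\le nJ(y), \tag{20}$$
because $\gamma\ge\gamma^\circ$. If $y$ is fixed, $\delta\to0$ and $n\to\infty$, dominated convergence gives $I(\rho)/n\to J(y)$.

For the upper bound, if $\ell(\rho_*)=S$, then (16) gives $\rho_*\le C\log S$. Otherwise (3) and (20), with $y=\rho_*v\gamma_0$, give $\log\rho_*\le\gamma_0^2SJ(y)$. That is,
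$$\rho_*^2\log\rho_*\le\frac{S\,y^2J(y)}{v^2}\le\frac{K^2S}2.$$
In both cases $\rho_*\le(1+o(1))K\sqrt{S/\log S}$.

For the lower bound, fix $y\in(0,B)$ and put
$$\rho=(1-\epsilon)\frac{\sqrt2}v\,y\sqrt{J(y)}\,\sqrt{\frac S{\log S}}.$$
Choose $\delta$ so that $\gamma_0=y/(v\rho)$. Then $\delta\to0$ and $n\to\infty$, so $I(\rho)/n\to J(y)$. On the other hand,
$$\frac{\ell(\rho)}n\le\frac{v^2\rho^2\log\rho}{y^2S}\to(1-\epsilon)^2J(y).$$
Hence $\rho_*>\rho$. Let $\epsilon\to0$ and take the supremum over $y$. ∎

### Derivation of the table

When $\delta\to0$, Lemma 1 gives $H\sim\log(S/(n+1))$. For $\delta=S^{\alpha-1}$ it gives $n\sim S^\alpha/v$. The entries for $R_{\rm cvx}$ now follow from (2).

For $R_{\rm pow}$, we solve (3) using the monotonicity of its two sides.

- If $\delta=0$, then $\ell=S$, and (17) gives $\rho_*\sim e^{-1}\log S$.
- If $\alpha<1/2$ and $\rho=kn$ with $k$ fixed, then (17) gives $I(\rho)\sim(1-2\alpha)S\log S/(ekn)$. Also $\ell(\rho)\sim\alpha S\log S/n$. Hence $\rho_*\sim(1-2\alpha)n/(e\alpha)$.
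- If $\alpha>1/2$ and $\rho=y/(v\gamma_0)$ with fixed $y<B$, then $I(\rho)\sim nJ(y)$, which exceeds $\ell(\rho)$. For $y=B$ we have $I(\rho)=0$. Hence $\rho_*\sim B/\delta$.

## References

[1] A. ParandehGheibi, M. Roozbehani, A. Ozdaglar, and M. A. Dahleh, "The reliability value of storage in a volatile environment," arXiv:1109.6505, 2011.

[2] D. Shaviv and A. Özgür, "Universally near optimal online power control for energy harvesting nodes," *IEEE J. Sel. Areas Commun.*, vol. 34, no. 12, pp. 3620–3631, 2016.

[3] A. Arafa, A. Baknina, and S. Ulukus, "Energy harvesting networks with general utility functions: Near optimal online policies," arXiv:1706.00307, 2017.

[4] M. Lifshits and E. Setterqvist, "Energy of taut strings accompanying Wiener process," arXiv:1405.1651, 2014.

[5] B. Ata, J. M. Harrison, and L. A. Shepp, "Drift rate control of a Brownian processing system," *Ann. Appl. Probab.*, vol. 15, 2005.

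[6] Y. Kanoria, A. Montanari, D. Tse, and B. Zhang, "Distributed storage for intermittent energy sources: Control design and performance limits," arXiv:1110.4441, 2011.

[7] Y. Azar, L. Epstein, Y. Richter, and G. J. Woeginger, "All-norm approximation algorithms," *J. Algorithms*, vol. 52, 2004.

[8] A. Goel and A. Meyerson, "Simultaneous optimization via approximate majorization for concave profits or convex costs," *Algorithmica*, vol. 44, 2006.

[9] S. Banerjee, R. N. Deo-Campo Vuong, and R. Kleinberg, "Water-filling is universally minimax optimal," arXiv:2603.26893, 2026.

[10] S. Asmussen, *Applied Probability and Queues*, 2nd ed. Springer, 2003.
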